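\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\de}{{\rm de}}
\newcommand{\lca}{{\rm lca}}

\title[Estimating binary tree models with linear algebra]
{Estimating binary tree models \\ with linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The dual maximum likelihood estimator of a Brownian motion model on a binary
tree is a product of ratios of linear forms, taken along paths in the tree.
Sturmfels, Timme and Zwiernik derived this formula from the toric structure of
the model. We give a short and self-contained proof. A dimension count shows
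that one $2\times 2$ determinant vanishes, and applying this along the path
yields the formula. The same argument shows that the dual maximum likelihood
degree is one.
\end{abstract}

\maketitle

\section{Introduction}

When a continuous trait is measured in related species, it is natural to let the
covariance of two species depend only on their most recent common ancestor. This
gives the Brownian motion tree models of Felsenstein \cite{Fel73}. They are
linear covariance models in the sense of Anderson \cite{And70}, and their
likelihood functions can have several local maxima. The dual likelihood, in
which data and parameter exchange roles, is strictly concave. Its maximizer, the
dual maximum likelihood estimator (dual MLE), is first-order efficient
\cite{Chr89}.

Sturmfels, Timme and Zwiernik \cite[Theorem 7.3]{STZ20} found a rational formula
for the dual MLE on any binary tree. Their proof passes to Laplacian coordinates
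and invokes a monomial parametrization of the inverse covariance matrices. It
then determines the row sums of the estimate by an induction from the root,
which involves a telescoping sum. The parametrization is a theorem of Sturmfels,
Uhler and Zwiernik \cite[Theorem 1.2]{SUZ20}, proved by factoring the entries of
the adjugate matrix and comparing initial monomials. Later, Boege, Coons, Eur,
Maraj and R\"ottger \cite{BCEMR21} combined that theorem with toric fiber
products to count the complex critical points for arbitrary trees. For a
numerical approach to the dual MLE see Leach and Wiesmann \cite{LW26}.

The aim of this note is a simpler proof of the formula. The toric theorem, the
change of coordinates and the induction for the row sums are all replaced by one
comparison of dimensions. Our proofs quote no results from the literature.

In Section~\ref{sec2} we define the model and record its score equations.
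Section~\ref{sec3} contains the dimension count, which is valid for every rooted
tree. In Section~\ref{sec4} we turn to binary trees and deduce the formula, in
Theorem~\ref{thm:main}.

\section{Tree Models and the Dual Estimator}\label{sec2}

Let $T$ be a rooted tree with leaf set $[n]=\{1,\ldots,n\}$ and with edges
$u\to v$ pointing away from the root. The \emph{clade} $\de(v)$ of a vertex $v$
is the set of leaves below $v$. In particular, $[n]$ and all singletons are
clades. Any two clades are nested or disjoint. The tree is \emph{binary} if each
inner vertex has exactly two children.

Write $e_X\in\{0,1\}^n$ for the indicator vector of a subset $X\subseteq[n]$.
The linear space $\LT$ consists of the matrices
$$
\Sigma\;=\;\sum_{C\ {\rm clade}}\theta_C\, e_Ce_C^T ,
$$
with no sign condition on the coefficients $\theta_C$. Equivalently, the entry
$\sigma_{ij}$ depends only on the least common ancestor $\lca(i,j)$. The
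\emph{Brownian motion tree model} is $\LT\cap\Sym^n_+$, where $\Sym^n_+$ is the
cone of real positive definite matrices.

Let $W=(w_{ij})\in\Sym^n_+$ be the inverse of the sample covariance matrix. A
\emph{dual MLE} is a maximizer $\check\Sigma$ over the model of the function
$$
\ell^\vee(\Sigma)\;=\;\log\det\Sigma-{\rm tr}(W\Sigma).
$$
As in \cite{STZ20}, we describe it by its inverse $\check K=\check\Sigma^{-1}$.
For $K=\Sigma^{-1}$ and subsets $X,Y\subseteq[n]$ we set
$$
k_{X,Y}\,=\,e_X^TKe_Y\qquad\hbox{and}\qquad w_{X,Y}\,=\,e_X^TWe_Y,
$$
omitting set braces in subscripts. The following fact is standard.

\begin{prop}\label{prop:score}
For every $W\in\Sym^n_+$ a dual MLE exists, and each dual MLE solves the score
equations
\begin{equation}\label{eq:score}
\Sigma\in\LT,\qquad K\Sigma=I_n,\qquad k_{C,C}=w_{C,C}\quad\hbox{for all clades $C$.}
\end{equation}
\end{prop}

\begin{proof}
The model contains $I_n$. Let $\mu>0$ be the least eigenvalue of $W$. If
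$\Sigma\in\Sym^n_+$ has eigenvalues $\lambda_i$, then
$\ell^\vee(\Sigma)\le\sum_i(\log\lambda_i-\mu\lambda_i)$. Each summand is
bounded above, and it tends to $-\infty$ as $\lambda_i$ tends to $0$ or
$\infty$. So the part of the model where $\ell^\vee(\Sigma)\ge\ell^\vee(I_n)$ is
compact, and the maximum is attained. The model is open in $\LT$, and the
derivative of $\ell^\vee$ in the direction $e_Ce_C^T$ equals $k_{C,C}-w_{C,C}$.
\end{proof}

The equations (\ref{eq:score}) also make sense over $\C$. The \emph{dual ML
degree} is the number of their complex solutions $(\Sigma,K)$ when $W$ is a
generic symmetric matrix.

\section{A Dimension Count}\label{sec3}

We need just one property of the inverses of matrices in $\LT$. In this section
the tree is arbitrary and the matrices may be complex.

\begin{lem}\label{lem:key}
Let $K$ be the inverse of a matrix $\Sigma\in\LT$, and let $C$ be a clade. If
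$X\subseteq C$ and $Y\subseteq[n]\setminus C$, then
\begin{equation}\label{eq:key}
k_{X,Y}\,k_{C,C}\;=\;k_{X,C}\,k_{C,Y}.
\end{equation}
\end{lem}

\begin{proof}
Let $U\subset V$ be the spaces of vectors in $\C^n$ that are zero on $C$ and
constant on $C$, respectively. Then $\dim V=\dim U+1$. For $x\in U$ and any
clade $D$, the vector $e_De_D^Tx$ lies in $V$. Indeed, either $D\subseteq C$ and
$e_D^Tx=0$, or $D$ contains $C$ or is disjoint from $C$, and then $e_D\in V$.
Hence $\Sigma U\subseteq V$, that is, $U\subseteq KV$.

The quotient $KV/U$ is therefore one-dimensional. Since $e_Y,e_C\in V$, the
vectors $Ke_Y$ and $Ke_C$ are linearly dependent modulo $U$. The linear forms
$e_X^T$ and $e_C^T$ vanish on $U$. Applying them to these two vectors gives
$$
\det\begin{bmatrix}k_{X,Y}&k_{X,C}\\ k_{C,Y}&k_{C,C}\end{bmatrix}\;=\;0.
\qedhere
$$
\end{proof}

The identity (\ref{eq:key}) is a linear combination of the quadrics in
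\cite[Theorem 1.2]{SUZ20}, so it was known in that form. The dimension count is
an instance of the argument behind the nullity theorem of Gustafson \cite{Gus84}
and Fiedler and Markham \cite{FM86}, which relates the ranks of blocks in a
matrix and in its inverse. We refer to \cite{SN04} for an exposition. What
matters below is that (\ref{eq:key}) is written in terms of the clade $C$
itself. On a binary tree, this lets us read the ratio $k_{X,C}/k_{C,C}$ off the
data whenever $X$ is a child of $C$.

\section{Binary Trees}\label{sec4}

The smallest interesting case already shows how the lemma is used.

\begin{exmp}
Let $n=3$ and let $C=\{1,2\}$ be a clade. The score equations say that $K$ and
$W$ have the same diagonal, that $k_{12}=w_{12}$, and that
$k_{13}+k_{23}=w_{13}+w_{23}$. Lemma~\ref{lem:key} tells us how to split this
last sum:
$$
k_{13}\,=\,\frac{w_{11}+w_{12}}{w_{11}+2w_{12}+w_{22}}\,(w_{13}+w_{23}),\qquad
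k_{23}\,=\,\frac{w_{12}+w_{22}}{w_{11}+2w_{12}+w_{22}}\,(w_{13}+w_{23}).
$$
For instance,
$$
W=\begin{bmatrix}1&0&1\\0&2&0\\1&0&2\end{bmatrix}
\quad\hbox{gives}\quad
\check K=\frac13\begin{bmatrix}3&0&1\\0&6&2\\1&2&6\end{bmatrix}
\quad\hbox{and}\quad
\check\Sigma=\frac1{30}\begin{bmatrix}32&2&-6\\2&17&-6\\-6&-6&18\end{bmatrix}.
$$
We see that $\check\sigma_{13}=\check\sigma_{23}$, as the model requires.
\end{exmp}

In a larger tree the same splitting takes place at each vertex along a path.
Here is the general statement, due to Sturmfels, Timme and Zwiernik
\cite[Theorem 7.3]{STZ20}.

\begin{thm}\label{thm:main}
Let $T$ be a rooted binary tree with $n$ leaves. For every $W\in\Sym^n_+$ there
is exactly one dual MLE. It satisfies $\check k_{ii}=w_{ii}$ for all $i$, and
\begin{equation}\label{eq:main}
\check k_{ij}\;=\;w_{A,B}\prod_{u\to v}\frac{w_{\de(v),\de(u)}}{w_{\de(u),\de(u)}}
\qquad\hbox{for $i\neq j$.}
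\end{equation}
In this formula, $A\ni i$ and $B\ni j$ are the clades of the children of
$\lca(i,j)$, and $u\to v$ runs over those edges on the path between $i$ and $j$
that do not leave $\lca(i,j)$. Moreover, the dual ML degree of $\LT$ is one.
\end{thm}

\begin{proof}
Let $W$ be any complex symmetric matrix with $w_{C,C}\neq0$ for all clades $C$,
and let $(\Sigma,K)$ be any solution of (\ref{eq:score}). We show that $K$ is
given by the stated formulas. The singleton clades give $k_{ii}=w_{ii}$.

Suppose a clade $C$ has the children $A$ and $B$. Then $e_C=e_A+e_B$, so
$2k_{A,B}=k_{C,C}-k_{A,A}-k_{B,B}$ and $k_{A,C}=k_{A,A}+k_{A,B}$. The same
identities hold for $W$. Hence (\ref{eq:score}) implies
\begin{equation}\label{eq:local}
k_{A,B}=w_{A,B}\qquad\hbox{and}\qquad k_{A,C}=w_{A,C}.
\end{equation}
For any edge $u\to v$, Lemma~\ref{lem:key} with $X=\de(v)$ and $C=\de(u)$ now
reads
\begin{equation}\label{eq:step}
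k_{\de(v),Y}\;=\;\frac{w_{\de(v),\de(u)}}{w_{\de(u),\de(u)}}\;k_{\de(u),Y}
\qquad\hbox{whenever $Y\cap\de(u)=\emptyset$.}
\end{equation}

Fix $i\neq j$, and let $A\ni i$ and $B\ni j$ be as in the theorem. Apply
(\ref{eq:step}) with $Y=\{j\}$ to the successive edges from $\{i\}$ up to $A$.
This turns $k_{ij}$ into $k_{A,j}=k_{j,A}$. Then apply it with $Y=A$ to the
successive edges from $\{j\}$ up to $B$. This turns $k_{j,A}$ into $k_{B,A}$,
which is $w_{A,B}$ by (\ref{eq:local}). The factors collected on the way are
exactly those in (\ref{eq:main}).

If $W\in\Sym^n_+$, then all $w_{C,C}$ are positive. By
Proposition~\ref{prop:score} a dual MLE exists and solves (\ref{eq:score}). So
it is unique, and it is given by the formulas. For generic complex $W$, we have
shown that (\ref{eq:score}) has at most one solution. It has at least one,
because the rational matrix function defined by the formulas is invertible and
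yields a solution on the Zariski dense set $\Sym^n_+$, and hence does so
generically.
\end{proof}

Two ingredients above are shared with \cite{STZ20}, namely the existence of a
maximizer and the first equation in (\ref{eq:local}). The simplification comes
from (\ref{eq:step}), whose coefficient involves only a vertex and its two
children, so that the row sums of $K$ never have to be computed. This step
resembles the classical completion of a covariance matrix across a separator in
a decomposable graphical model \cite{Lau96}. A version of that completion for
graph Laplacians appears in \cite[Section 2.1]{CMS24}.

Finally, the assumption that $T$ is binary enters only in (\ref{eq:local}). At a
vertex with $d$ children, the same computation determines just the sum of the
$\binom d2$ numbers $k_{A,B}$ for pairs of children. For $d\ge3$ a nonlinear
problem remains. By \cite[Theorem 1.3]{BCEMR21}, such a vertex contributes the
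factor $2^d-d-1$ to the dual ML degree.

\end{document}
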